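\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Local Minima and Worst-case Complexity of Regularized Weighted Low-rank Approximation}
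\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the largest number of strict local minima of a rank-$k$ approximation problem for $m\times n$ matrices with positive weights, $1\le k<m\le n$, is $(2n/m)^{\Theta(k(m-k))}$. The lower bound holds for every strength of Frobenius regularization and for weights arbitrarily close to uniform. A randomized algorithm solves the problem to any accuracy given in binary in time $(2n/m)^{O(k(m-k))}$ times a polynomial in the input size. Under the randomized Exponential Time Hypothesis, the order of this exponent is optimal. For $n\times n$ matrices and $k=\lfloor n/2\rfloor$, both quantities are $2^{\Theta(n^2)}$. The lower bounds are worst-case statements that involve exponentially small differences in cost.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

The subject of this paper is the following problem.

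\begin{problem}[Regularized Weighted Low-Rank Approximation]\label{prob}
The data are:
\begin{enumerate}
\item integers $1\le k<m\le n$ and a number $\lambda\ge0$,
\item a matrix $A=[a_{i,j}]\in\R^{m\times n}$,
\item a matrix $W=[w_{i,j}]\in\R^{m\times n}$ of non-negative weights with sum $1$.
\end{enumerate}
Minimize
\[
F(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2
\]
over the matrices $P=[p_{i,j}]\in\R^{m\times n}$ of rank at most $k$.
\end{problem}

Xu, Yang and Wu \cite{XYW} apply a stochastic gradient descent on a manifold to this problem and prove that its limit points are almost surely stationary. They also derive the Eckart-Young Theorem from a description of the critical points for uniform weights, where every local minimum is global. This leaves two questions. How many local minima must a descent method choose from when the weights are not uniform? And what does it cost to find the best one? The regularizer replaces the weights by $w_{i,j}+\lambda$, which are nearly uniform for large $\lambda$. So one might expect it to improve both answers. We find both answers up to a constant factor in the exponent, and neither depends on $\lambda$.

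Srebro and Jaakkola \cite{SJ} observed that weights can create non-global local minima. Rey \cite{Rey} conjectured that there are at most $\min\{m,n\}$ local minima. Ottaviani, Spaenlehauer and Sturmfels \cite{OSS} refuted this with a $3\times3$ example having seven, and counted the complex critical points for generic weights. Counts exponential in the number of rows are suggested by the link with maximal bicliques in \cite{GG}, and are known for factorized matrix completion (\cite{YZLS}). On the computational side, Gillis and Glineur \cite{GG} proved NP-hardness for $k=1$, using weights that vanish or have a large ratio. Razenshteyn, Song and Woodruff \cite{RSW} proved, under an average-case hypothesis, a lower bound exponential in the number of distinct columns of $W$. Approximation algorithms for weight matrices of low rank are given in \cite{RSW,BWZ,WY}. We know of no earlier lower bound with exponent of order $k(m-k)$ at all ranks, either for the number of minima or for the running time.

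\textbf{Overview and main contributions.}
Section \ref{sec-main} states the main results. Write $D=k(m-k)$, and assume that all $w_{i,j}+\lambda$ are positive.
\begin{itemize}
\item Theorem \ref{thm-count} says that the largest number of strict local minimizers is $(2n/m)^{\Theta(D)}$. This holds for every $\lambda$, even if $W$ must be arbitrarily close to uniform. For $n\ge2m$, unrestricted $W$ and small $\lambda$, the number lies between $(n/m)^D$ and $(33n/m)^D$.
\item Theorem \ref{thm-time} gives a randomized algorithm whose running time is $(2n/m)^{O(D)}$ times a polynomial. It also gives a matching reduction from the Partition Problem for every $m,n,k$ and every rational $\lambda$, with nearly uniform weights and exponentially small accuracy.
\end{itemize}

Section \ref{sec-upper} develops the upper bounds. They combine known tools: the duality of critical points from \cite{DHOST}, B\'ezout's Theorem, and the solver of \cite{SS}.

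Section \ref{sec-lower} contains the main contribution, a construction of instances with prescribed local minima. The difficulty is that a square matrix has only $m$ columns with which to control about $k(m-k)$ variables independently. We scale the variables so that one column can act on up to order $\min\{k,m-k\}$ of them without coupling them. This scaling is borrowed from Strassen's degeneration of matrix multiplication to independent scalar products (\cite{Strassen}). For wide matrices, we add a sign symmetry that lets nearly uniform weights produce polynomials of high degree.

Appendices \ref{app-main}, \ref{app-upper} and \ref{app-lower} contain the proofs for Sections \ref{sec-main}, \ref{sec-upper} and \ref{sec-lower}.

\section{Local Minima and Running Times}\label{sec-main}

\subsection{Some Preliminary Notions}

We write $[q]=\{1,\dots,q\}$ and
\[
D=k(m-k),\qquad h=\min\{k,m-k\},\qquad c=2^{-12}.
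\]
Local minimizers are taken in the set of matrices of rank at most $k$. By continuity, they lift to local minimizers on the manifold used in \cite{XYW}.

\begin{definition}
A positive instance of shape $(m,n,k)$ consists of positive weights $\omega=[\omega_{i,j}]$ and a matrix $B=[b_{i,j}]$ in $\R^{m\times n}$. Its cost on matrices of rank at most $k$ is $H(P)=\sum_{i,j}\omega_{i,j}(b_{i,j}-p_{i,j})^2$. We call the matrix $W$ in Problem \ref{prob} $\varepsilon$-uniform if $|mn\,w_{i,j}-1|\le\varepsilon$ for all $i,j$.
\end{definition}

If $\omega_{i,j}=w_{i,j}+\lambda>0$ and $b_{i,j}=w_{i,j}a_{i,j}/\omega_{i,j}$, then $F-H$ is constant. The next lemma goes in the other direction.

\begin{lemma}\label{lem-convert}
Let $\lambda\ge0$ and $0<\varepsilon<1$. If a positive instance satisfies $|\omega_{i,j}-1|\le\varepsilon/(4+4mn\lambda)$, then there are $A$, an $\varepsilon$-uniform $W$ and $\kappa>0$ such that $F-\kappa H$ is constant. For an arbitrary positive instance and all sufficiently small $\lambda\ge0$, the same holds with a positive $W$ that need not be $\varepsilon$-uniform.
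\end{lemma}

The randomized Exponential Time Hypothesis asserts that, for some $s>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $O(2^{sv})$. The Partition Problem asks whether given non-negative integers can be split into two parts with equal sums.

\subsection{The Main Theorems}

\begin{theorem}\label{thm-count}
Let $1\le k<m\le n$.
\begin{enumerate}
\item If all $w_{i,j}+\lambda$ are positive, then Problem \ref{prob} has at most $(33n/m)^D$ strict local minimizers.
\item For every $\lambda\ge0$ and $0<\varepsilon<1$, there are $A$ and an $\varepsilon$-uniform $W$ for which it has at least $(2n/m)^{cD}$ strict local minimizers, at most one of which is global.
\item If $n\ge2m$ and $\lambda\ge0$ is small enough in terms of $m$ and $n$, there are $A$ and a positive $W$ for which it has at least $(n/m)^D$ strict local minimizers.
\end{enumerate}
\end{theorem}

To solve Problem \ref{prob} to accuracy $\delta$ means to find $P$ of rank at most $k$ with $F(P)\le\min F+\delta$. For rational data, $L$ denotes the total bit size of $A$, $W$, $\lambda$ and $\delta$.

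\begin{theorem}\label{thm-time}
\begin{enumerate}
\item A randomized algorithm solves every rational instance with all $w_{i,j}+\lambda>0$ to accuracy $\delta$, with probability at least $1/2$, in time $(2n/m)^{O(D)}L^{O(1)}$.
\item Fix rational numbers $\lambda\ge0$ and $0<\varepsilon<1$. Suppose we are given $1\le k<m\le n$ and at most $cD\log_2(2n/m)$ non-negative integers. In time polynomial in $n$ and the bit size of these integers, one can compute rational $A$, $W$, $\theta$ and $\delta>0$, with $W$ $\varepsilon$-uniform, such that $\min F\le\theta$ if the integers have a partition with equal sums, and $\min F>\theta+\delta$ if they do not.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-eth}
Fix $\lambda$ and $\varepsilon$ as in Theorem \ref{thm-time}(2). Let $n=n(m)\le m^{O(1)}$ and $k=k(m)$ be computable in time $m^{O(1)}$, and suppose that $T(m)=D\log_2(2n/m)$ satisfies $T(m+1)=O(T(m))$. Under the randomized Exponential Time Hypothesis, no randomized algorithm solves the instances of these shapes with $\varepsilon$-uniform weights in time $(2n/m)^{o(D)}L^{O(1)}$.
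\end{corollary}

For example, time $2^{o(n^2)}L^{O(1)}$ is excluded for $m=n$ and $k=\lfloor n/2\rfloor$.

\begin{remark}
The constant in the exponent remains undetermined, except in the setting of Theorem \ref{thm-count}(3). Our instances have exponentially shallow local minima, and $\delta$ in Theorem \ref{thm-time}(2) is exponentially small. We make no claim about typical data, binary weights, or inverse-polynomial accuracy.
\end{remark}

\section{An Algebraic Algorithm for Problem \ref{prob}}\label{sec-upper}

Fix a positive instance. For $Z\in\R^{(m-k)\times k}$, put
\[
U_Z=\begin{bmatrix}I_k\\ Z\end{bmatrix},\qquad U_Z^\perp=\begin{bmatrix}-Z^T\\ I_{m-k}\end{bmatrix}.
\]
The dual cost is $H^*(Q)=\sum_{i,j}\omega_{i,j}^{-1}(\omega_{i,j}b_{i,j}-q_{i,j})^2$. We write $\odot$ for the entrywise product.

\begin{definition}\label{def-generic}
We call $B$ generic if $\rank B=m$ and every critical point $P$ of $H$ on the manifold of rank-$k$ matrices satisfies:
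\begin{enumerate}[(i)]
\item $P$ has the column space of some $U_Z$;
\item $Q=\omega\odot(B-P)$ has rank $m-k$;
\item $P$ is non-degenerate, and $Q$ is a non-degenerate critical point of $H^*$ on the manifold of matrices of rank $m-k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-generic}
For fixed $\omega$, almost every $B$ is generic and has a unique global minimizer. If $B$ is generic, every local minimizer has rank $k$ and is strict.
\end{lemma}

\begin{definition}
The critical system consists of the equations $\nabla H(U_ZV)=0$ if $k\le m/2$, and of the equations $\nabla H^*(U_Z^\perp V)=0$ otherwise. The gradient is taken in the unknowns $Z\in\R^{(m-k)\times k}$ and $V\in\R^{h\times n}$.
\end{definition}

\begin{lemma}\label{lem-bezout}
The critical system has bihomogeneous B\'ezout number $\cC\le(33n/m)^D$. If $B$ is generic, distinct critical points of rank $k$ give distinct non-singular real solutions $(Z,V)$, where $U_Z$ spans the column space of the critical point.
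\end{lemma}

\begin{theorem}[Safey El Din and Schost, {\cite[Theorem 1]{SS}}]\label{thm-ss}
Consider a square system of polynomials with integer coefficients in two groups of variables. Suppose the degree bound of each polynomial in each group is $1$ or $2$, and let $\cC$ be the resulting B\'ezout number. A randomized algorithm computes a rational univariate parametrization of the non-singular solutions with probability at least $21/32$, in time polynomial in $\cC$ and the bit size of the system.
\end{theorem}

The bound in \cite{SS} also involves an arithmetic B\'ezout number. When all degree bounds are at least $1$, that number is at most $\cC$ times a polynomial in the bit size.

\begin{algorithm}\label{alg} \

\noindent\textbf{Input:} a rational positive instance and an accuracy $\delta$, of total bit size $L$.

\noindent\textbf{Output:} a matrix of rank at most $k$.
\begin{enumerate}[1.]
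\item Put $S=2^{L^C}$ for a large absolute constant $C$. Form $B'$ by adding independent uniform elements of $\{j/S^2: j\in[S]\}$ to the entries of $B$.
\item Apply Theorem \ref{thm-ss} to the critical system of $B'$.
\item For each real solution, approximate $Z$ to within $1/S$ by a rational matrix $Z'$, and minimize $H(U_{Z'}X)$ over $X\in\R^{k\times n}$ by linear least squares.
\item Return the best matrix found, or $0$ if none is found.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop-alg}
Algorithm \ref{alg} runs in time $(\cC L)^{O(1)}$. With probability at least $1/2$, its output has cost at most $\min H+\delta$.
\end{proposition}

\section{Instances with Prescribed Local Minima}\label{sec-lower}

As in variable projection (\cite{GP}), we work with the column space. The reduced cost $\Phi(\cU)$ of a plane $\cU$ in the Grassmannian $\Gr(k,m)$ is the minimum of $H(P)$ over all $P$ with columns in $\cU$. It is a sum of one term for each column of $B$. For a diagonal matrix $E$, a vector $b$ and a symmetric matrix $\Gamma$ with $\|E\|\|\Gamma\|<1$, define
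\[
\psi_{E,b}(\Gamma)=b^T\Gamma(I+E\Gamma)^{-1}b.
\]
A sign $\sigma$ lets us treat small and large ranks together. We denote by $\Sigma$ the orthogonal projection onto $\cU$ if $\sigma=-1$, and onto $\cU^\perp$ if $\sigma=1$.

\begin{lemma}\label{lem-column}
Let $\|E\|\le\eta/2\le1/4$. For every $b$ and $\sigma$, there is a column with weights in $[1-\eta,1+\eta]$ whose term in $\Phi$ is $\sigma\psi_{E,b}(\Sigma)$ plus a constant.
\end{lemma}

\begin{definition}
A positive instance has $w\ge0$ wells at level $\theta$ with margin $\delta>0$ if the set $\{P:\rank P\le k,\ H(P)\le\theta+\delta\}$ is a disjoint union of $w$ compact sets, each of which contains a point with $H\le\theta$.
\end{definition}

\begin{lemma}\label{lem-wells}
\begin{enumerate}
\item Let $\zeta:\Gr(k,m)\to\R^N$ be continuous and $\cZ\subset\mathbb Z^N$ finite. Suppose that every $z\in\cZ$ equals $\zeta(\cU)$ for some $\cU$ with $\Phi(\cU)\le\theta$. Suppose also that $\zeta(\cU)$ is within $1/4$ of $\cZ$ in the maximum norm whenever $\Phi(\cU)\le\theta+\delta$. Then there are $|\cZ|$ wells at level $\theta$ with margin $\delta$.
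\item If an instance has $w$ wells, then every generic $B'$ close enough to $B$ has at least $w$ strict local minimizers.
\item Suppose an instance of shape $(m',n',k')$ with weights at most $2$ has $w$ wells at level $\theta$ with margin $\delta$. If $k\ge k'$, $m-k\ge m'-k'$ and $n-k\ge n'-k'$, it extends to an instance of shape $(m,n,k)$, with all new weights equal to $1$, that has $w$ wells at level $\theta$ with margin $\delta/2$. For rational data, the extension is computable in polynomial time.
\end{enumerate}
\end{lemma}

Next we describe a class of functions that occur, approximately, as reduced costs. Let $\cG=\cG(M,p,R)$ be the set of positive semidefinite $M\times M$ matrices of rank at most $p$ and spectral norm at most $R$. Its elements are Gram matrices of $M$ vectors in $\R^p$.

\begin{lemma}\label{lem-realize}
Let $0<\eta\le1/2$ and
\begin{equation}\label{eq-g}
g(\Gamma)=\sum_{a,b\in[M]}g_{a,b}(\Gamma_{a,b})+\sigma\sum_{j=1}^J\psi_{E_j,b_j}(\Gamma),
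\end{equation}
where each $g_{a,b}$ is a polynomial of degree at most $2$ and $R\|E_j\|\le\eta/2$. Put $m'=M+p$, and put $k'=p$ if $\sigma=-1$ and $k'=M$ if $\sigma=1$. Then there are a positive instance of shape $(m',m'+J,k')$ with weights in $[1-\eta,1+\eta]$, a continuous surjection $\Gamma:\Gr(k',m')\to\cG$, and numbers $\theta_0$ and $\delta>0$ such that
\[
\left|\frac{\Phi(\cU)-\theta_0}{\delta}-g(\Gamma(\cU))\right|\le1\quad\text{for all }\cU.
\]
\end{lemma}

With these preparations, we can state the construction behind both lower bounds.

\begin{proposition}\label{prop-encode}
Let $1\le r\le q$ and $t\ge1$ be integers, $\nu\in\{0,1\}$, $\sigma\in\{-1,1\}$, and $\eta\in(0,1/2]$ rational. For each $e\in[q]\times[r]$, let $\cA_e$ be a non-empty set of at most $t$ non-negative integers. Put
\[
\cZ=\Big\{z\in\mathbb Z^{q\times r}~\Big|~|z_e|\in\cA_e\text{ for all }e,\ \ \nu\sum_ez_e=0\Big\}.
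\]
In time polynomial in $q$, $t$ and the bit size of the input, one can compute a rational positive instance with weights in $[1-\eta,1+\eta]$, together with a level and a margin at which it has $|\cZ|$ wells. Its shape $(m',n',k')$ satisfies:
\begin{itemize}
\item $m'\le8q$;
\item $n'=m'$ if $t=1$, and $m'\le n'\le m'+10qt^2$ if $t\ge2$;
\item $k'=p$ if $\sigma=-1$ and $k'=m'-p$ if $\sigma=1$, where $p=1$ if $r=1$ and $p\le2r+1$ otherwise.
\end{itemize}
\end{proposition}

Matrices with few rows need a separate construction.

\begin{lemma}\label{lem-small}
For every $0<\eta\le1/2$ and $t\ge1$, there are instances with weights in $[1-\eta,1+\eta]$ of shape $(2,2,1)$ with two wells, and of shape $(2,2t,1)$ with $t$ wells.
\end{lemma}

\appendix

\section{Proofs for Section \ref{sec-main}}\label{app-main}

\begin{proof}[Proof of Lemma \ref{lem-convert}]
Let $\bar\omega$ be the mean of the $\omega_{i,j}$. Set $\kappa=(1+mn\lambda)/(mn\bar\omega)$ and $w_{i,j}=\kappa\omega_{i,j}-\lambda$. These weights have sum $1$, and
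\[
mn\,w_{i,j}-1=(1+mn\lambda)(\omega_{i,j}/\bar\omega-1).
\]
Under the first hypothesis, $|\omega_{i,j}/\bar\omega-1|\le\varepsilon/(1+mn\lambda)$, so $W$ is $\varepsilon$-uniform. In general, $W$ is positive for small $\lambda$. In both cases, $a_{i,j}=\kappa\omega_{i,j}b_{i,j}/w_{i,j}$ gives $F$ and $\kappa H$ the same linear and quadratic terms.
\end{proof}

\begin{lemma}\label{lem-shape}
Let $m\ge16$, and put
\[
q=\lfloor m/16\rfloor,\qquad r=\min\big\{q,\max\{1,\lfloor(h-1)/2\rfloor\}\big\},\qquad t=\lfloor\sqrt{n/m}\rfloor.
\]
Take $\sigma=-1$ if $k\le m/2$, and $\sigma=1$ otherwise. Then $qr\ge D/512$, $2t\ge(2n/m)^{1/3}$, and the shape in Proposition \ref{prop-encode} satisfies the three inequalities of Lemma \ref{lem-wells}(3).
\end{lemma}

\begin{proof}
We have $q\ge m/32$, $r\ge h/16$ and $mh\ge D$. If $n/m<4$, then $2t=2\ge(2n/m)^{1/3}$. Otherwise $2t\ge\sqrt{n/m}\ge(2n/m)^{1/3}$.

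Next, $p\le h$ and $m'\le m/2$. For either value of $\sigma$, this gives $k'\le k$ and $m'-k'\le m-k$. It remains to check that $n'-m'\le n-m$. This is clear for $t=1$. For $t\ge2$, we have $n\ge4m$ and $10qt^2\le5n/8\le n-m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-count}]
(1) For generic $B$, the bound follows from Lemmas \ref{lem-generic} and \ref{lem-bezout}, since the B\'ezout number bounds the number of non-singular solutions (\cite{MS}). For arbitrary $B$, take any finite set of strict local minimizers. Surround them by disjoint compact neighborhoods on whose boundaries the cost is larger than at the centers. Each neighborhood then contains a local minimizer for a nearby generic matrix. So the same bound applies.

(2) Put $\eta=\varepsilon/(4+4mn\lambda)$, decreased to a rational number if necessary. For $m\ge16$, apply Proposition \ref{prop-encode} with the parameters of Lemma \ref{lem-shape}, $\nu=0$ and $\cA_e=[t]$. Then extend by Lemma \ref{lem-wells}(3). This gives $(2t)^{qr}\ge(2n/m)^{D/1536}$ wells.

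For $m<16$, we have $D\le56$, so $(2n/m)^{cD}\le n^{1/27}$. Extend the first instance of Lemma \ref{lem-small} if $n\le2^{27}$, and otherwise the second one with $t=\lfloor n/4\rfloor$. In all cases, Lemmas \ref{lem-wells}(2), \ref{lem-generic} and \ref{lem-convert} complete the proof.

(3) Label the first $k$ rows by $l\in[k]$ and the remaining rows by $i\in[m-k]$. The difference $d=i-l$ takes $m-1$ values. Put $t=\lfloor n/(m-1)\rfloor\ge2$, and let $\beta$ be large and $\xi>0$ small. For each $d$ and each $s\in[t]$, form a column with weights $\varrho^2$ and data $1/\varrho$, where $\varrho=\xi^{-2dl}$ in row $l$ and $\varrho=\xi^{d^2-2di}\beta^{-s}$ in row $i$. Any remaining columns have data $0$ and weights $1$.

Consider the span of $U_Z$ with $Z_{i,l}=\xi^{(i-l)^2}z_{i,l}$. Column $(d,s)$ contributes the squared Euclidean distance from the all-ones vector to the span of $U_Y$, where
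\[
Y_{i,l}=\xi^{(i-l-d)^2}z_{i,l}\beta^{-s}.
\]
As $\xi\to0$, only the entries with $i-l=d$ survive, and they lie in distinct rows and columns. The squared distance from $(1,1)$ to the line through $(1,y)$ is $1-2y/(1+y^2)$. Hence $\Phi$ converges, uniformly on compact sets of $z$, to a constant plus $\sum_{i,l}\phi(z_{i,l})$, where
\[
\phi(\pm e^v)=\mp\sum_{s=1}^t\operatorname{sech}(v-s\log\beta).
\]

For large $\beta$, there are $2t-1$ compact intervals with disjoint interiors on which $\phi$ is smaller at some interior point than at both endpoints. Indeed, $t$ of them surround the points $\beta^s$, and the others are $[-\beta^{s+1},-\beta^s]$ for $s<t$. For small $\xi$, on each of the $(2t-1)^D$ product boxes, $\Phi$ is smaller at an interior point than anywhere on the boundary. This persists after a small perturbation that makes $B$ generic. So $\Phi$ has at least $(2t-1)^D\ge(n/m)^D$ local minimizers.

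Let $\cU$ be one of them, and let $P$ attain $\Phi(\cU)$. Suppose $\rank P<k$. Then $P$ is also optimal for every plane near $\cU$ that contains its columns. These planes span $\R^m$ and are orthogonal to the columns of $\omega\odot(B-P)$. So $P=B$, contradicting $\rank B=m$. Therefore $P$ has column space $\cU$ and is a local minimizer of $H$. It is strict by Lemma \ref{lem-generic}. Finally, apply Lemma \ref{lem-convert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-time}]
Part (1) follows from Proposition \ref{prop-alg} and $\cC\le(2n/m)^{6D}$.

For part (2), if $m<16$, there are $O(\log n)$ integers. We then decide the instance by enumeration and output a trivial instance. Otherwise, take the parameters of Lemma \ref{lem-shape}. Since $qr\lfloor\log_22t\rfloor\ge D\log_2(2n/m)/3072$, we can pad the list with zeros and divide it into $qr$ groups of $\lfloor\log_22t\rfloor$ integers. Let $\cA_e$ consist of the absolute values of the signed sums of group $e$. Then $|\cA_e|\le t$. For $\nu=1$, the set $\cZ$ is non-empty exactly when the desired partition exists.

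Now apply Proposition \ref{prop-encode} with $\eta=\varepsilon/(4+4mn\lambda)$, followed by Lemmas \ref{lem-wells}(3) and \ref{lem-convert}. If there is a well, the minimum is at most the level. If there is none, the minimum exceeds the level plus the margin.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-eth}]
The standard reduction (\cite[Section 34.5]{CLRS}) turns a 3-SAT formula into a subset sum instance whose number of integers and bit length are linear in the number of variables and clauses. Two more integers turn this into a partition instance. By the Sparsification Lemma (\cite{IPZ}), the hypothesis therefore excludes time $2^{o(s)}$ for partition instances with $s$ integers of $O(s)$ bits.

Given such an instance, take the least $m$ with $cT(m)\ge s$. Then $m=O(s)$ because $T(m)\ge m-1$, and $T(m)=O(s)$ by the growth assumption. Theorem \ref{thm-time}(2) produces an input with $L=s^{O(1)}$. Solving it to accuracy $\delta$ decides the partition instance, which would take time $2^{o(s)}$.
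\end{proof}

\section{Proofs for Section \ref{sec-upper}}\label{app-upper}

\begin{proof}[Proof of Lemma \ref{lem-generic}]
A matrix $P$ of rank $k$ is critical exactly when $Q=\omega\odot(B-P)$ satisfies $P^TQ=0$ and $QP^T=0$. The pairs $(P,Q)$ satisfying these equations form the normal bundle of the rank-$k$ manifold, which has dimension $mn$. The matrix $B$ is a smooth function of the pair. Conditions (i) and (ii) fail only on a null subset of the bundle, and its image is null.

The gradient of $H^*$ at $Q$ is $-2P$, and the two equations are symmetric in $P$ and $Q$. So $Q$ is critical for $H^*$ when (ii) holds. Both $H$ and $H^*$ are squared distances for Euclidean structures. The squared distance from almost every point to a submanifold has only non-degenerate critical points (\cite[Theorem 6.6]{Milnor}). This gives (iii) for almost every $B$. The distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable.

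At a local minimizer of rank less than $k$, the derivative of $H$ vanishes in every rank-one direction, so the minimizer equals $B$. This is impossible for generic $B$. Thus every local minimizer has rank $k$, and it is strict by (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-bezout}]
The $hn$ derivatives in $V$ have bidegree at most $(2,1)$ in $(Z,V)$. The $D$ derivatives in $Z$ have bidegree at most $(1,2)$. So $\cC$ is the coefficient of $x^Dy^{hn}$ in $(2x+y)^{hn}(x+2y)^D$. Since $D\ge hm/2$,
\[
\cC=\sum_j4^j\binom{hn}{j}\binom Dj\le4^D\binom{hn+D}{D}\le\big(4e(1+2n/m)\big)^D\le(33n/m)^D.
\]
For a critical point $P$, conditions (i) and (ii) and $P^TQ=0$ show that $P$ and $Q$ have the column spaces of $U_Z$ and $U_Z^\perp$. The maps $(Z,V)\mapsto U_ZV$ and $(Z,V)\mapsto U_Z^\perp V$, for $V$ of full row rank and of the appropriate size, are charts of the two manifolds. By (iii), the resulting solution is non-singular. It determines $P$.
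\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-alg}]
The non-generic matrices are described by an existential formula with $L^{O(1)}$ variables and $L^{O(1)}$ polynomials of degree $L^{O(1)}$. Quantifier elimination (\cite[Chapter 14]{BPR}) describes them by sign conditions on $2^{L^{O(1)}}$ non-zero polynomials of degree $2^{L^{O(1)}}$. This set has no interior, so it lies in the zero set of the product of these polynomials. By the Schwartz-Zippel Lemma, $B'$ is generic with probability at least $0.99$ if $C$ is large.

Suppose $B'$ is generic and Step 2 succeeds, which happens with probability greater than $1/2$. By Lemmas \ref{lem-generic} and \ref{lem-bezout}, some real solution gives the column space of a global minimizer for $B'$. Passing between $B$ and $B'$ changes the reduced cost uniformly by at most $2^{L^{O(1)}}/S$. The singular values of $U_Z$ are at least $1$, so the reduced cost is $2^{L^{O(1)}}$-Lipschitz in $Z$. Thus the total error is at most $\delta$ for large $C$. Isolating and refining the real roots of the parametrization takes time polynomial in its size and $L$ (\cite[Chapter 10]{BPR}).
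\end{proof}

\section{Proofs for Section \ref{sec-lower}}\label{app-lower}

\begin{proof}[Proof of Lemma \ref{lem-column}]
Write $\Sigma=XX^T$ with $X^TX=I$. Then
\[
\psi_{E,b}(\Sigma)=b^TX\big(X^T(I+E)X\big)^{-1}X^Tb.
\]
For $\sigma=-1$, take the diagonal of $I+E$ as weights and $(I+E)^{-1}b$ as data. Least squares over the span of $X$ gives the value $b^T(I+E)^{-1}b-\psi_{E,b}(\Sigma)$. For $\sigma=1$, take the diagonal of $(I+E)^{-1}$ as weights and $b$ as data. The term is then the minimum of $y^T(I+E)^{-1}y$ subject to $X^Ty=X^Tb$, which is $\psi_{E,b}(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-wells}]
(1) For $z\in\cZ$, take the matrices with $H\le\theta+\delta$ whose columns lie in some plane $\cU$ with $\|\zeta(\cU)-z\|_\infty\le1/4$. These sets are compact, they cover the sublevel set, and each contains a point with $H\le\theta$. The planes containing the columns of a given matrix in the sublevel set form a connected set on which $\Phi\le\theta+\delta$. So $\zeta$ maps all of them near the same $z$. Hence the sets are disjoint.

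(2) Minimize the cost for $B'$ over a well. If $B'$ is close to $B$, the minimizer has $H<\theta+\delta$. The well is then a neighborhood of it, so it is a local minimizer. It is strict by Lemma \ref{lem-generic}.

(3) Let $B'$ and $H'$ be the data and cost of the given instance. Take the block diagonal matrix $B=\diag(B',\beta I_{k-k'},0)$ for a large $\beta$, and put $K=\theta+\delta$. If $H(P)\le\theta+\delta/2$, then the blocks $P_{12}$, $P_{21}$ and $P_{22}-\beta I$ have Frobenius norm at most $\sqrt K$. The Schur complement $P_{11}-P_{12}P_{22}^{-1}P_{21}$ has rank at most $k'$ and is within $K/(\beta-\sqrt K)$ of $P_{11}$.

For a suitable $\beta$ of polynomial bit size, its cost $H'$ is therefore at most $\theta+\delta$. The preimages of the old wells under this continuous map partition the new sublevel set into compact sets. Each contains a point with $H\le\theta$, because $H(\diag(P',\beta I,0))=H'(P')$.
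\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-realize}]
The projection $\Sigma$ has rank $p$. Let $\Gamma(\cU)$ be $R$ times its leading $M\times M$ block. This map is onto $\cG$. Indeed, if $\Gamma/R=XX^T$ with $X\in\R^{M\times p}$, then appending the rows of $(I-X^TX)^{1/2}$ to $X$ gives a matrix with orthonormal columns.

The first sum in \eqref{eq-g} has the form
\[
g_0+\operatorname{tr}(Q\Sigma)+\sum_{i,j\in[m']}\alpha_{i,j}\Sigma_{i,j}^2.
\]
For $j\in[m']$, apply Lemma \ref{lem-column} with $b=\mathbf e_j+\frac12\sigma\delta Q\mathbf e_j$ and $E=-\sigma\delta\diag(\alpha_{1,j},\dots,\alpha_{m',j})$, where $\mathbf e_j$ is a coordinate vector. The Neumann series gives, uniformly in $\Sigma$,
\[
\sigma\psi_{E,b}(\Sigma)=\sigma\Sigma_{j,j}+\delta\Big(\mathbf e_j^T\Sigma Q\mathbf e_j+\sum_i\alpha_{i,j}\Sigma_{i,j}^2\Big)+O(\delta^2).
\]
The leading terms add up to the constant $\sigma p$.

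For $j\in[J]$, apply Lemma \ref{lem-column} to $RE_j$ and $\sqrt{\delta R}\,b_j$, both padded with zeros. This column contributes exactly $\delta\sigma\psi_{E_j,b_j}(\Gamma(\cU))$ plus a constant. For small $\delta$, the claimed inequality now holds with $1/2$ in place of $1$.
\end{proof}

\begin{remark}\label{rem-effective}
In this proof, $1/\delta$ needs only to exceed a fixed polynomial in $m'$, $1/\eta$ and the magnitudes of $Q$ and $\alpha$. The spare $1/2$ allows us to round $B$ and $\theta_0$ to rational numbers. So the construction takes polynomial time if $R$ and the $E_j$ are rational and the other coefficients of $g$ can be approximated in polynomial time.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop-encode}]
Put $N=qr$, and list $\cA_e$ as $a_{e,1},\dots,a_{e,t}$, with repetitions if needed. We construct a function $g$ of the form \eqref{eq-g} and a linear map $\Gamma\mapsto z\in\R^{q\times r}$ on some $\cG(M,p,R)$ such that:
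\begin{enumerate}[(a)]
\item every point of $\cZ$ is the image of some $\Gamma$ with $g(\Gamma)\le1$;
\item if $g(\Gamma)\le4$, then $\nu|\sum_ez_e|\le1/4$, and each $|z_e|$ is within $1/(4N)$ of $\cA_e$.
\end{enumerate}
In case (b), the nearest integer point to $z$ lies in $\cZ$. So Lemmas \ref{lem-realize} and \ref{lem-wells}(1) give $|\cZ|$ wells at level $\theta_0+2\delta$ with margin $\delta$.

The parameters below are chosen in the order $\Delta,\xi,\mu,R,\tau,\Lambda$. The letter $K$ denotes bounds that depend only on the input and on parameters already chosen. We check their sizes in Step 4.

\emph{Step 1: the variables and their sum.}
We regard $\Gamma$ as the Gram matrix of a list of vectors in $\R^p$. We impose conditions of two kinds: prescribed inner products of listed vectors, and linear relations among them. Let $\rho^2$ be the sum of the squared residuals of all conditions. The squared residual of a linear relation is linear in $\Gamma$. So $\rho^2$ has the form of the first sum in \eqref{eq-g}.

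The list contains vectors $u_1,\dots,u_r$ and $x_1,\dots,x_q$, and also $u_0$ if $r\ge2$. We require the $u_l$ to be orthonormal. For small $\xi>0$, define
\[
z_{i,l}=\xi^{-(i-l)^2}\langle x_i,u_l\rangle\qquad(i\in[q],\ l\in[r]).
\]
If $r\ge2$, add vectors $v_0,\dots,v_q$ and the conditions
\[
v_i=\sum_{l=1}^r\xi^{-(i-l)^2}u_l-u_0,\quad\langle x_i,v_i\rangle=0\quad(i\in[q]),\qquad v_0=\sum_{i=1}^qx_i,\quad\nu\langle v_0,u_0\rangle=0.
\]
If $r=1$, add only $v_0$, with the conditions $v_0=\sum_i\xi^{-(i-1)^2}x_i$ and $\nu\langle v_0,u_1\rangle=0$. All listed vectors have norm at most $\sqrt R$. So in both cases
\begin{equation}\label{eq-sum}
\nu\Big|\sum_ez_e\Big|\le K\rho.
\end{equation}
For $z\in\cZ$, all these conditions can be met by taking orthonormal $u_l$ and
\begin{equation}\label{eq-standard}
x_i=\sum_{l=1}^r\xi^{(i-l)^2}z_{i,l}u_l+\Big(\sum_{l=1}^rz_{i,l}\Big)u_0,
\end{equation}
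where the last term is omitted if $r=1$. Below, $d$ ranges over the $q+r-1$ values of $i-l$.

\emph{Step 2: the case $t=1$.}
Write $a_e=a_{e,1}$. Let $p$ be the number of vectors $u_l$, so that they form a basis of $\R^p$ when $\rho$ is small. For each $d$, add a vector $y_d$. Require it to be orthogonal to $u_0$, if present, and to each $u_l$ with $l+d\notin[q]$. Then $M\le3q+2r+1$, so $M+p\le8q$. For $d=i-l$, put
\[
z'_{i,l}=\xi^{-2dl}\langle y_d,u_l\rangle,\qquad\pi_{i,l}=\xi^{d^2-2di}\langle x_i,y_d\rangle.
\]
If $\rho=0$, expansion in the basis gives
\begin{equation}\label{eq-product}
\pi_{i,l}=\sum_{l'\in[r],\ l'+d\in[q]}\xi^{(l-l')^2}z_{i,l'}z'_{l'+d,l'}.
\end{equation}
For $\rho\le1/4$, the inverse Gram matrix of the basis is $I+O(\rho)$, so \eqref{eq-product} holds with an error of at most $K\rho$. The term with $l'=l$ is $z_{i,l}z'_{i,l}$, and all other terms carry a factor $\xi$. Define
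\[
f=\sum_e\big(z_e^2+z_e'^2-2\pi_e+(\pi_e-a_e^2)^2\big),\qquad f_0=\sum_e\big((z_e-z'_e)^2+(z_ez'_e-a_e^2)^2\big),
\]
and $g=\Delta f+\Lambda\rho^2$ with $\Delta\ge1$. Each of $z_e$, $z'_e$ and $\pi_e$ is a multiple of one entry of $\Gamma$. So $g$ has the form \eqref{eq-g} with $J=0$.

Put $K_0=\sum_e(2a_e^2+1)$. Minimizing over each $\pi_e$ shows that $f\ge\|z\|_F^2+\|z'\|_F^2-K_0$. Thus $g\le4$ implies
\begin{equation}\label{eq-apriori}
\|z\|_F^2+\|z'\|_F^2\le K_0+4,\qquad\Lambda\rho^2\le4+\Delta K_0.
\end{equation}
Choose $\Delta$ so that $(1+\sqrt{K_0+4})\sqrt{5/\Delta}\le(4N)^{-2}$. Substituting $\pi_e=z_ez'_e$ turns $f$ into $f_0$. Hence, by \eqref{eq-product}, if $\xi$ is small and $\Lambda$ is then large in terms of $\xi$ and $R$, the inequalities \eqref{eq-apriori} imply $|f-f_0|\le1/\Delta$. So $g\le4$ gives $f_0\le5/\Delta$, and
\[
(|z_e|-a_e)^2\le|z_e^2-a_e^2|\le|z_ez'_e-a_e^2|+|z_e||z_e-z'_e|\le(4N)^{-2}.
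\]
With \eqref{eq-sum} and $\Lambda$ large, this proves (b).

For (a), use \eqref{eq-standard} and choose the $y_d$ so that $z'=z$ and $\rho=0$. Then $f_0=0$ and \eqref{eq-apriori} holds, so $g\le1$. We take $R$ larger than the traces of all these Gram matrices.

\emph{Step 3: the case $t\ge2$.}
Put
\[
\phi_e(y)=\prod_{s=1}^t(y^2-a_{e,s}^2)^2=\sum_{j=0}^{2t}\phi_{e,j}y^{2j},\qquad f_0=\sum_e\phi_e(z_e),\qquad\Delta=11(4N)^{4t}.
\]
Let $I_d=\{i\in[q]:i-d\in[r]\}$, and let $Y_d$ be the matrix with entries $\xi^{(i-l-d)^2}z_{i,l}$ for $i\in I_d$ and $l\in[r]$. Let $c^\pm_{d,j}\in\R^r$ have $l$th entry $\max\{0,\pm\phi_{(l+d,l),j}\}^{1/2}$ if $l+d\in[q]$, and $0$ otherwise. Define
\begin{equation}\label{eq-f}
f=\sum_e\phi_{e,0}+\sum_d\sum_{j=1}^{2t}\sum_\pm\pm(c^\pm_{d,j})^T(Y_d^TY_d)^jc^\pm_{d,j}.
\end{equation}
This is a polynomial in $\xi$ and $z$ of degree at most $4t$ in $z$, and it equals $f_0$ at $\xi=0$. Each $\phi_e$ is non-negative and monic of degree $4t$, so $(1+\|z\|_\infty)^{4t}\le K(1+f_0)$. Hence, for small $\xi$,
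\begin{equation}\label{eq-tropical}
|f-f_0|\le\frac{1+f_0}{2\Delta}\quad\text{for all }z\in\R^{q\times r}.
\end{equation}
We next show how to produce each term of \eqref{eq-f}, with either sign, from $j$ functions $\sigma\psi_{E,b}$.

\emph{Suppose first that $r\ge2$.} Take $p=2r+1$ and add the conditions
\[
\langle x_i,x_i\rangle=\mu,\qquad\langle x_i,x_{i'}\rangle=0\quad\text{for }0<|i-i'|<r.
\]
Here $\mu\ge1$ exceeds the sum of the squared norms of the vectors \eqref{eq-standard}, for every $z\in\cZ$. These conditions can be met by adding to the vectors \eqref{eq-standard} components in the $r$-dimensional orthogonal complement of the $u_l$. Indeed, the Gram matrix required of any $r$ consecutive components is positive definite, so the components can be chosen one at a time. The conditions of Step 1 still hold once $v_0$ is updated.

Fix $d$ and one of the vectors $c^\pm_{d,j}$. When $\rho=0$, the principal submatrix of $\Gamma$ belonging to $u_1,\dots,u_r$ and $(x_i)_{i\in I_d}$ is $G+X$, where
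\[
G=\begin{bmatrix}I&0\\0&\mu I\end{bmatrix},\qquad X=\begin{bmatrix}0&Z^T\\Z&0\end{bmatrix},\qquad Z_{i,l}=\xi^{(i-l)^2}z_{i,l}.
\]
Let $S$ be a small diagonal matrix and $v$ a vector on these indices. Put $E=S(I-GS)^{-1}$ and $b=(I-GS)^{-1}v$, extended by zeros. Then $I+E(G+X)=(I-GS)^{-1}(I+SX)$ and $G+X=G(I+SX)+(I-GS)X$. Therefore
\begin{equation}\label{eq-resolvent}
\psi_{E,b}(\Gamma)=b^TGv+v^TX(I+SX)^{-1}v.
\end{equation}

Set $\alpha=\diag(\xi^{d^2-2di})_{i\in I_d}$ and $\beta=\diag(\xi^{2dl})_{l\in[r]}$, so that $\alpha Z\beta=Y_d$. Take $S=\tau\diag(\beta^2,\alpha^2)$ and $v=(\beta c^\pm_{d,j},0)$. Since $X$ exchanges the two blocks, only odd powers of $S$ survive in the Neumann series of \eqref{eq-resolvent}. So $\psi_{E,b}(\Gamma)$ is a constant minus
\[
\chi(\tau)=\sum_{s\ge1}\tau^{2s-1}(c^\pm_{d,j})^T(Y_d^TY_d)^sc^\pm_{d,j}.
\]
The function $\chi$ is odd, and rescaling $b$ multiplies $\psi_{E,b}$ by any non-negative number. Thus every real multiple of $\chi(\tau)$ equals a constant plus one function $\sigma\psi_{E,b}$.

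By a Vandermonde system, there are rational numbers $\gamma_1,\dots,\gamma_j$ such that $\sum_a\gamma_aa^{2s-1}$ is $0$ for $1\le s<j$ and $1$ for $s=j$. Then
\[
\tau^{1-2j}\sum_{a=1}^j\gamma_a\chi(a\tau)=(c^\pm_{d,j})^T(Y_d^TY_d)^jc^\pm_{d,j}+O(K\tau^2),
\]
uniformly for $\|Z\|\le R$. We take $\tau$ so small that every matrix $E$ used satisfies $(2R+\mu)\|E\|\le\eta/2$. Then $\psi_{E,b}$ is Lipschitz on the symmetric matrices of norm at most $2R+\mu$. Replacing the diagonal blocks of the submatrix by $G$ changes it by $O(\rho)$ and leaves $Z$ unchanged. So for general $\Gamma\in\cG$, the same expansion holds with an additional error of at most $K\rho$.

\emph{Suppose now that $r=1$.} Take $p=1$, so that the listed vectors are numbers. The terms of \eqref{eq-f} are multiples of $(x_iu_1)^{2j}$. Let $E$ have a single non-zero entry $\tau>0$, at the index of $x_i$. Taking for $b$ the coordinate vector of $u_1$, or $\sqrt\tau$ times that of $x_i$, gives
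\[
\psi_{E,b}(\Gamma)=\frac{u_1^2}{1+\tau x_i^2}\qquad\text{or}\qquad\psi_{E,b}(\Gamma)=1-\frac1{1+\tau x_i^2}.
\]
Since $|u_1^2-1|\le\rho$, both signs of $\sum_{s\ge1}(-\tau x_i^2)^s$ are available, up to a constant and an error $K\rho$. A Vandermonde system with nodes $\tau,2\tau,\dots,j\tau$ isolates $x_i^{2j}$ with an error $O(K\tau)$. Finally, $x_i^{2j}$ is within $K\rho$ of $(x_iu_1)^{2j}$.

\emph{In both cases}, for small $\tau$, we obtain a function $\Psi$, equal to a constant plus $\sigma\sum_{j=1}^J\psi_{E_j,b_j}$, such that $R\|E_j\|\le\eta/2$ and
\[
|\Psi-\Delta f|\le\tfrac12+K\rho\quad\text{on }\cG.
\]
Here $J\le(q+r-1)\,2t(2t+1)\le10qt^2$. Also $M\le2q+r+2$, so $M+p\le8q$. As in Step 2, $R$ is chosen larger than the traces of the Gram matrices constructed for the points of $\cZ$.

Put $g=\Psi+\Lambda\rho^2$ with $\Lambda\ge K^2$. Those Gram matrices have $\rho=f_0=0$, so (a) follows from \eqref{eq-tropical}. For any $\Gamma\in\cG$, Inequality \eqref{eq-tropical} and $K\rho\le\frac12+\frac12\Lambda\rho^2$ give
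\[
g\ge\tfrac12\Delta f_0+\tfrac12\Lambda\rho^2-\tfrac32.
\]
So $g\le4$ implies $\Lambda\rho^2\le11$ and $\phi_e(z_e)\le(4N)^{-4t}$ for all $e$. Since $\phi_e(y)\ge\min_s\big||y|-a_{e,s}\big|^{4t}$, this proves (b) for large $\Lambda$, using \eqref{eq-sum}.

\emph{Step 4: bit sizes.}
Let $\ell\ge2$ bound $q$, $t$ and the bit size of the input. Every bound $K$ above comes from polynomials with $\ell^{O(1)}$ variables and degree, from Vandermonde systems of order at most $2t$, or from Neumann series with ratio at most $1/2$. So $K\le2^{\ell^{O(1)}}$ whenever the parameters already chosen have polynomial bit size. There are only six parameters. We may therefore take each of them equal to $2^{\pm\ell^C}$, where $C$ is an absolute constant that is large in terms of the preceding ones. The only irrational coefficients arise from square roots of rational numbers. Remark \ref{rem-effective} completes the proof.
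\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-small}]
Take $\sigma=-1$ and write $y=\Sigma_{1,1}\in[0,1]$.

For the first instance, let $B=I_2$, with diagonal weights $1$ and off-diagonal weights $1+\eta$. By the Eckart-Young Theorem, $H(P)\ge\|I_2-P\|_F^2\ge1$. Equality holds throughout exactly when $P$ is a diagonal orthogonal projection of rank one. By compactness, Lemma \ref{lem-wells}(1) applies with $\zeta=y$, $\cZ=\{0,1\}$, $\theta=1$ and a small margin.

For the second instance, let $E=\diag(\tau,0)$. Then
\[
\psi_{E,\mathbf e_1}(\Sigma)=\frac y{1+\tau y},\qquad\psi_{E,\mathbf e_2}(\Sigma)=1-(1+\tau)\frac y{1+\tau y}.
\]
By Lemma \ref{lem-column}, for small $\tau$, every linear combination of the functions $y/(1+a\tau y)$ with $a\in[2t]$ is, up to a constant, the reduced cost of an instance of shape $(2,2t,1)$ with the required weights. By a Vandermonde system, such combinations approximate each of $y,y^2,\dots,y^{2t}$ uniformly on $[0,1]$ as $\tau\to0$. So, up to a constant, $\Phi$ can be made uniformly as close as we like to $\prod_{j=1}^t(ty-j)^2$. Apply Lemma \ref{lem-wells}(1) with $\zeta=ty$ and $\cZ=[t]$.
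\end{proof}

\end{document}
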